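\documentclass[aps,prx,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathbb T}
\newcommand{\ep}{\epsilon}
\newcommand{\K}{\mathcal K}
\newcommand{\N}{\mathcal N}
\newcommand{\f}{\mathsf f}

\begin{document}

\title{Critical scaling in sparse spiking networks with global inhibition\\ is exactly solvable in the weak-noise limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The critical brain hypothesis has prompted a search for circuits whose critical exponents differ from the mean-field values. Brinkman proposed one: stochastic spiking neurons with sparse random excitation and just enough global inhibition to close the gap in the synaptic spectrum. An approximate renormalization group assigns the spontaneously active version of this network the exponents of the three-dimensional Ising model. In this work we solve that network exactly in its weak-noise scaling limit, for every degree $k\ge3$. We send the number of neurons to infinity and then the membrane time constant, with the parameters and the initial potential in a shrinking critical window. We prove that the population rate converges to the solution of two closed equations, in which fluctuations survive at leading order and follow the dynamics of the spherical model. The exponents of this limit are neither mean-field nor Ising. When inhibition closes the renormalized gap, the relaxation time and susceptibility of the asynchronous state diverge with exponent $2$. At stronger coupling and inhibition there is a line of critical points at which the rate varies as the square root of the input.
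\end{abstract}
\maketitle

Claims that a neural circuit sits near a phase transition rest on power laws and scaling collapses \cite{BP}. To interpret them, one needs to know which exponents a given wiring can produce. On a lattice the answer is set by symmetry and dimension. For networks it is not clear what replaces dimension.

Brinkman \cite{Br} addressed this question with a renormalization group (RG) for spiking neurons. In its local potential approximation, the role of dimension is played by the spectral dimension of the synaptic matrix. His main example beyond lattices has random regular excitation and global inhibition. The inhibition can move the leading eigenvalue to the edge of the continuous spectrum, where the spectral dimension is $3$. The RG then predicts three-dimensional Ising exponents for spontaneously active, or \emph{in vivo}, networks. He cautioned that the approximation ignores the eigenvectors. His simulations showed anomalous scaling at degree $3$, and he left open which inhibition, if any, produces it at higher degree. Banerjee, Delporte, Sen and Toriumi \cite{BDST} recently used the same approximation to predict a Wilson--Fisher fixed point for the gapless $\phi^4$ theory on a regular tree.

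The rigorous results that we know concern other settings. Spiking models of this kind are nonlinear Hawkes processes. Their mean-field limits are established \cite{DFH}, as are near-critical limits of linear Hawkes processes \cite{JR,GWZ}. The closest analogue of our problem is the weak-noise limit of phase coexistence models in three Euclidean dimensions, which Hairer and Xu identified with the dynamical $\Phi^4_3$ model \cite{HX}.

In this work we determine the weak-noise limit of Brinkman's \emph{in vivo} network, keeping the Poisson spikes, the sigmoidal rate and the refractory term (Sec.~\ref{sec:model}). The critical window has the same size as in three dimensions, but the limit is different: a Hartree closure becomes exact (Sec.~\ref{sec:widom}). We then compute exponents of the limit (Sec.~\ref{sec:exponents}) and discuss what remains open (Sec.~\ref{sec:discussion}). The proofs are in the appendices.

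\section{Spiking network model}\label{sec:model}

Fix $k\ge3$. Let $A$ be the adjacency matrix of a $k$-regular graph on $N$ neurons. We assume that, as $N\to\infty$, the fraction of neurons lying on cycles of any fixed length tends to zero. Random regular graphs have this property in probability. The membrane potentials obey
\begin{equation}\label{eq:model}
\tau\,dV_i=-(V_i-\mathcal E)\,dt+\sum_jJ\Big(A_{ij}-\delta_{ij}-\frac cN\Big)dn_j,
\qquad \phi(V)=\frac1{1+e^{-(V-\theta)}},
\end{equation}
where the spike train $n_j$ has intensity $\phi(V_j(t-))$. This is the effective excitatory-inhibitory network of Ref.~\cite{Br}, with synaptic strength $J$, global inhibition $c$ and baseline $\mathcal E$. All neurons start at the same potential. The population rate is $\nu(t)=N^{-1}\sum_i\E\phi(V_i(t))$.

A neuron near threshold fires about $\tau/2$ spikes per membrane time constant, so large $\tau$ means weak noise. We set $q=k-1$ and $\Lambda=2\sqrt q-1$, and replace $(\tau,J,c,\mathcal E)$ by
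\begin{equation}
\ep=\frac2\tau,\qquad g=\frac{J\Lambda}4,\qquad g_0=\frac{J(k-1-c)}4,\qquad h=\frac{\mathcal E-\theta}2+g_0 .
\end{equation}
Here $g$ is the gain at the edge of the continuous spectrum and $g_0$ is the gain of the homogeneous mode. They agree at Brinkman's value $c=k-2\sqrt{k-1}$.

\section{Widom scaling theory}\label{sec:widom}

\subsection{General theory}

We seek a scaling form in which the rate deviates from $1/2$ by $O(\ep)$ and evolves in the slow time $s=4t/\tau^3$. Its constants are defined on the $k$-regular tree $\T$ with root $o$. With $A$ now the adjacency operator of $\T$ and $|j|$ the distance to $o$, put
\[
W=\frac{A-1}\Lambda,\qquad L=1-W,\qquad P_t=We^{-tL},\qquad \varphi(j)=\Big(1+\frac{k-2}k|j|\Big)q^{-|j|/2},
\]
and
\begin{equation}
a=\frac{kq^{1/4}\Lambda^{3/2}}{2(q-1)^2},\qquad
\Sigma_0=\int_0^\infty\!\sum_jP_t(o,j)^2dt,\qquad
\kappa=\int_0^\infty\!\sum_jP_t(o,j)^2\varphi(j)\,dt,\qquad b=\Sigma_0-\kappa .
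\end{equation}
Since $0<\varphi(j)<1$ for $j\ne o$, we have $b>0$. We also write $\alpha=a/\sqrt{8\pi}$.

\subsection{Mean-field scaling theory}

If fluctuations are neglected, $v=(V-\theta)/2$ solves $\tau\dot v=-v+h+g_0\tanh v$. Taking $g_0=1-\mu\ep^2$, $h=H\ep^3$ and $v=\ep m(s)$ gives $m'=H-\mu m-m^3/3$ in the limit. The relaxation time and the susceptibility at $m=0$ both equal $1/\mu$, and $m\propto H^{1/3}$ in the steady state at $\mu=0$. The gain $g$ plays no role.

\subsection{Renormalized scaling theory}

The exact limit contains two more functions: the relaxation rate $R$ of the modes at the spectral edge, and the renormalized variance $Q$ of the slow modes. They satisfy
\begin{align}
m'&=H-\Big(\mu+bm+\frac{m^2}3+Q\Big)m,\qquad m(0)=m_0,\label{eq:m}\\
R&=r+bm+m^2+Q,\label{eq:R}
\end{align}
where $Q$ is determined by the history of $R$:
\begin{equation}\label{eq:Q}
Q(s)=\alpha\int_0^s\Big(\frac{\Gamma(u)}{\Gamma(s)}-1\Big)\frac{du}{(s-u)^{3/2}}-\frac{2\alpha}{\sqrt s},
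\qquad \Gamma(s)=\exp\Big(2\int_0^sR\Big).
\end{equation}
This system has a unique global solution with $R$ continuous on $(0,\infty)$ and $R=O(s^{-1/2})$ near $0$ (Lemma~\ref{lem:volterra}).

\begin{theorem}\label{thm:main}
For every $k\ge3$ there are constants $c_1,\dots,c_4$, depending only on $k$, with the following property. Fix real numbers $r,\mu,H,m_0$, and choose
\begin{equation}\label{eq:window}
g=1+\Sigma_0\ep+(c_1-r)\ep^2,\qquad
g_0=1+\Sigma_0\ep+(c_2-\mu)\ep^2,\qquad
h=c_3\ep^2+(c_4+H-\kappa\mu)\ep^3,
\end{equation}
and $V_i(0)=\theta+2\ep(m_0-\kappa)$. Then
\begin{equation}\label{eq:limit}
\lim_{\tau\to\infty}\lim_{N\to\infty}\tau\Big(\nu(\tau^3s/4)-\frac12\Big)=m(s)-\kappa,
\end{equation}
where the outer limit is uniform for bounded $s$. Moreover, with the outer limit in Lebesgue measure on bounded sets of $(s,s')$,
\begin{equation}\label{eq:cov}
\lim_{\tau\to\infty}\lim_{N\to\infty}\frac{\tau^2}{16N}\sum_i{\rm Cov}\big(V_i(\tau^3s/4),V_i(\tau^3s'/4)\big)
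=\frac a{\sqrt{\pi\Gamma(s)\Gamma(s')}}\int_0^{s\wedge s'}\frac{\Gamma(u)\,du}{(s+s'-2u)^{3/2}} .
\end{equation}
\end{theorem}

The window (\ref{eq:window}) lies at $c=k-2\sqrt{k-1}+O(\tau^{-2})$, and it exists at every degree. After rescaling, the equations depend on $k$ only through $b/a$. The terms containing $b$ arise because Poisson noise grows with the firing rate. They break the symmetry between high and low rates, and they survive the limit.

For constant $m$, Eqs.~(\ref{eq:R})--(\ref{eq:Q}) are the long-time equations of the three-dimensional spherical model and of the spherical spin glass, whose solution is known \cite{CD,GL,BDG}. In those models the closure is built into the definition. Theorem~\ref{thm:main} derives it for a system with one variable per neuron, a local nonlinearity and bounded excitatory degree.

\section{Scaling analyses of the limiting equations}\label{sec:exponents}

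Let $\bar R(y)=0$ for $y\le0$, and let $\bar R(y)$ solve $\bar R+a\sqrt{\bar R}=y$ for $y>0$. Define
\begin{equation}\label{eq:Gamma}
\Gamma_y(s)=\frac{2\sqrt{\bar R(y)}}{2\sqrt{\bar R(y)}+a}\,e^{2\bar R(y)s}
+\frac1\pi\int_0^\infty\frac{a\sqrt{2p}\;e^{-ps}}{(p+2y)^2+2a^2p}\,dp .
\end{equation}

\subsection{Inhibition that closes the gap}

When $\mu=r$, the homogeneous mode and the edge modes relax at the same rate around $m=0$, so the renormalized gap is closed. For $H=m_0=0$ the network stays in the asynchronous state $m=0$, and its linear response is explicit.

\begin{theorem}\label{thm:response}
Let $\mu=r$. At $H=m_0=0$, the solution of Eqs.~(\ref{eq:m})--(\ref{eq:Q}) satisfies
\[
\frac{\partial m(s)}{\partial m_0}=\Gamma_r(s)^{-1/2},\qquad
\frac{\partial m(s)}{\partial H}=\int_0^s\Big(\frac{\Gamma_r(u)}{\Gamma_r(s)}\Big)^{1/2}du .
\]
For $r>0$, the exponential relaxation time and the susceptibility $\lim_{s\to\infty}\partial m/\partial H$ both equal $1/\bar R(r)$. This is asymptotic to $1/r$ as $r\to\infty$ and to $a^2/r^2$ as $r\downarrow0$. At $r=0$, $\partial m(s)/\partial m_0\sim(2\pi a^2s)^{1/4}$ as $s\to\infty$.
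\end{theorem}

The scaling function thus crosses over from the mean-field exponent $1$ to the exponent $2$. The growth $s^{1/4}$ is a critical initial slip \cite{JSS}, which mean-field theory lacks.

\subsection{Steady states and strong inhibition}

The equation of state is $H=\mathcal H(m)$, where
\begin{equation}\label{eq:eos}
\mathcal H(m)=\Big(\mu-r-\frac23m^2+\bar R(r+bm+m^2)\Big)m .
\end{equation}

\begin{theorem}\label{thm:steady}
Consider Eqs.~(\ref{eq:m})--(\ref{eq:Q}).

(a) If $m(s)$ converges as $s\to\infty$, its limit solves $\mathcal H(m)=H$.

(b) If $\mu=r$ and $0<r<b^2/4$, then $\mathcal H$ has at least three zeros.

(c) Let $r\le-2a^2-2b^2$, and put $m_c=-b/2-\sqrt{b^2/4-r}$, $\mu_c=r+2m_c^2$ and $H_c=4m_c^3/3$. Then $\mathcal H$ is increasing if and only if $\mu\ge\mu_c$. At $\mu=\mu_c$, as $m\to m_c^\pm$,
\[
\mathcal H(m)-H_c\sim\pm A_\pm(m-m_c)^2,\qquad A_+=2|m_c|,\quad A_-=|m_c|\Big(\frac{b^2-4r}{a^2}-2\Big).
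\]
If also $m_0<m_c$ and $H\le H_c$, then $m(s)$ converges, and $m_c-m(\infty)\sim\sqrt{(H_c-H)/A_-}$ as $H\uparrow H_c$.
\end{theorem}

By (b), other steady states appear before the divergence in Theorem~\ref{thm:response} is reached. That divergence therefore marks a limit of stability, and it is not the endpoint of bistability. The effect resembles Brazovskii's fluctuation-induced discontinuous transition \cite{Bz}. Part (c) describes true endpoints of bistability, with a square-root law in place of the mean-field cube root. Table~\ref{tab} collects the exponents.

\begin{table}[h]
\begin{tabular}{l|c|c|l}
 & Mean-field & Ising, $d=3$ & This work\\ \hline
Relaxation time, $\nu_*z_*$ & $1$ & $1.27$ & $2$ (closed gap, $r\downarrow0$)\\
Susceptibility, $\gamma_*$ & $1$ & $1.23$ & $2$ (closed gap, $r\downarrow0$)\\
Input against rate, $\Delta_*/\beta_*$ & $3$ & $4.7$ & $2$ (strong inhibition, $\mu=\mu_c$)
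\end{tabular}
\caption{Exponents of the limiting scaling function. The Ising values are computed from the rounded values tabulated in Ref.~\cite{Br}. The last row concerns a different part of the critical window from the first two.}\label{tab}
\end{table}

\section{Discussion}\label{sec:discussion}

The spectral dimension correctly predicts the size of the critical window and the memory kernel in Eq.~(\ref{eq:Q}). The exponents also depend on the eigenvectors. On a lattice, a product of two slow waves is again a slow wave. On a tree, its fluctuating part spreads over the whole spectrum, so slow modes interact only through their total variance. An approximation that uses only the eigenvalue density cannot distinguish these cases.

Our exponents belong to the limit $N\to\infty$, then $\tau\to\infty$. We do not determine the asymptotic exponents at fixed $\tau$, and we do not treat the \emph{in vitro} model or initial potentials far from threshold. The theorems therefore do not apply directly to the simulations of Ref.~\cite{Br}. They do suggest another reading of the decay $t^{-1/4}$ fitted there. If $b$ is neglected, the cubic term of Eq.~(\ref{eq:eos}) vanishes at $r=2a^2$, and the remaining quintic term would give that decay. Whether the simulations are near such a tricritical point is open.

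\appendix

\section{Derivation of the scaling forms}

\begin{lemma}\label{lem:volterra}
For continuous $y$, the equation $R=y+Q$ has a unique solution that is continuous for $s>0$ and $O(s^{-1/2})$ near $0$. For constant $y$ it has $\Gamma=\Gamma_y$. In the same class, Eqs.~(\ref{eq:m})--(\ref{eq:Q}) have a unique global solution. It depends continuously on $(H,m_0)$, and $m,Q,R$ are bounded on $[1,\infty)$.
\end{lemma}

\begin{proof}
Equation (\ref{eq:Q}) gives $|Q_1-Q_2|(s)\le C\int_0^s(s-u)^{-1/2}|R_1-R_2|(u)\,du$ locally. Picard iteration and the singular Gronwall inequality then give local existence, uniqueness and continuous dependence for both problems.

Integration by parts gives $Q\Gamma=-(a/\sqrt2)\,\partial^{1/2}\Gamma$, with the Riemann--Liouville derivative \cite{SKM}. So $R=y+Q$ is the linear equation $\Gamma'+a\sqrt2\,\partial^{1/2}\Gamma=2y\Gamma$ with $\Gamma(0)=1$. For constant $y$ its Laplace transform is $(p+a\sqrt{2p}-2y)^{-1}$, whose inverse is (\ref{eq:Gamma}). In general, for any constant $y_0$, it is equivalent to
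\begin{equation}\label{eq:renewal}
\Gamma=\Gamma_{y_0}+2\Gamma_{y_0}*\big((y-y_0)\Gamma\big).
\end{equation}
On a bounded interval take $y_0\le\min y$. The Neumann series gives a positive solution with $\Gamma'=O(s^{-1/2})$.

It remains to bound the coupled system. Fix a small $s_0>0$ and let $s_1>s_0$ lie in the interval of existence. Put $M=\sup_{[0,s_1]}|m|$ and $\lambda=\max(2/s_0,\sup_{[s_0/2,s_1]}|R|)$. On $[s_0,s_1]$ we have $Q=Z+O(\sqrt\lambda)$, where
\[
Z(s)=\alpha\int_0^{s-1/\lambda}\frac{\Gamma(u)}{\Gamma(s)}\frac{du}{(s-u)^{3/2}} .
\]
Since $R\ge Q+r-b^2/4$, it follows that $Z'\le C\lambda^{3/2}-2Z(Z-C\sqrt\lambda)$. Also $Z(s_0)\le C\sqrt\lambda$. Hence $|Q|\le C\lambda^{3/4}$. Equation (\ref{eq:R}) now gives $\lambda\le C(1+M^2)$, so $|Q|\le C(1+M)^{3/2}$. If $|m|$ attains $M$ after $s_0$, Eq.~(\ref{eq:m}) at that time gives $M^3\le C(1+M)^{5/2}$. All these bounds are independent of $s_1$.
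\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:response}]
Write Eq.~(\ref{eq:m}) as $m'=H-\mathsf A m$ and solve by variation of constants. As $(H,m_0)\to0$, $\mathsf A$ converges locally in $L^1$ to $\Gamma_r'/(2\Gamma_r)$. This gives both derivatives. The asymptotics follow from (\ref{eq:Gamma}), which in particular yields $\Gamma_0(s)\sim(2\pi a^2s)^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:steady}]
Write $y=y(m)=r+bm+m^2$ and $\bar Q(y)=\bar R(y)-y$.

(a) In (\ref{eq:renewal}) take $y_0<\min(0,\inf y)$, so that all terms are positive and $\Gamma_{y_0}\asymp(1+s)^{-3/2}$. The contribution of any initial interval $[0,s_0]$ is then comparable to $\Gamma_{y_0}$. Thus, if $y_0\le y_1\le y\le y_2$ after $s_0$, we have $C^{-1}\Gamma_{y_1}\le\Gamma(s_0+\cdot)\le C\Gamma_{y_2}$. So the time averages of $R$ and $Q$ tend to $\bar R(y(\infty))$ and $\bar Q(y(\infty))$. Now average Eq.~(\ref{eq:m}), using that $Q$ is bounded.

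(b) We have $\mathcal H(0)=0$, $\mathcal H'(0)>0$, $\mathcal H(-b/2)>0$ and $\mathcal H(-\infty)=-\infty$.

(c) Put $b'=b/2$, $x=-m-b'$ and $x_*=\sqrt{b'^2-r}$, so that $y=x^2-x_*^2$. Then $\mathcal H'=\mu-r+p(x)$, where
\[
p(x)=-2(x+b')^2+\bar R(y)+2x(x+b')\bar R'(y).
\]
As $\bar R'\le1$, we have $p(x)<p(-x)$ for $x>0$. On $[0,x_*]$, $p=-2(x+b')^2$ decreases. For $x>x_*$ set $\varsigma=a/\sqrt{a^2+4y}$, so that $\bar R'=1-\varsigma$ and $\bar R''=2\varsigma^3/a^2$. Since $x_*\ge3b'$ and $x_*^2\ge2a^2$,
\[
\frac{p'(x)}{2(x+b')}=\frac{x-b'}{x+b'}-\frac{2x\varsigma}{x+b'}+\Big(\frac{4x_*^2}{a^2}-1\Big)\varsigma^3\ge\frac12-2\varsigma+7\varsigma^3>0 .
\]
So $\mathcal H'$ has its unique minimum, $\mu-\mu_c$, at $m_c$. The coefficients $A_\pm$ follow from $\bar R(y)\sim y^2/a^2$ as $y\downarrow0$.

For the convergence we use a maximum principle. The relations $Q\Gamma=-2\alpha(s^{-1/2}+s^{-1/2}*\Gamma')$ and $\Gamma'=2(y+Q)\Gamma$, applied twice, show that $Q$ is locally H\"older of every order below $1$. Apply $\partial^{1/2}$ to $Q\Gamma=-(a/\sqrt2)\partial^{1/2}\Gamma$ and use its Marchaud form \cite{SKM}. The result is
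\begin{equation}\label{eq:riccati}
\alpha\int_0^s\big(Q(s)-Q(u)\big)\frac{\Gamma(u)}{\Gamma(s)}\frac{du}{(s-u)^{3/2}}=Q^2-a^2(y+Q).
\end{equation}
Initially $m<m_c$ and $Q<0$. Consider a first time at which one of these fails. If $Q=0$ then, the left side of (\ref{eq:riccati}) is positive and the right side is not. Otherwise $m=m_c$ and $m'=H-H_c-Qm_c<0$, which is also impossible. So both inequalities persist. In particular $y>0$, and $\Gamma\ge\Gamma_0$ by (\ref{eq:renewal}).

Let $m_\pm$ and $Q_\pm$ be the upper and lower limits as $s\to\infty$. By Ekeland's principle there are $s_n\to\infty$ with $Q(s_n)\to Q_+$ and $Q(u)\le Q(s_n)+o(1)(s_n-u)$ on $[s_n-1,s_n]$. Split the integral in (\ref{eq:riccati}) at a large fixed $u_0$ and at $s_n-1$. The first part is $O(s_n^{-3/2}/\Gamma_0(s_n))\to0$. The middle part has bounded total weight, by (\ref{eq:Q}), and there $Q(s_n)-Q(u)\ge Q(s_n)-\sup_{[u_0,\infty)}Q$. The last part is at least $-o(1)$. Letting $n\to\infty$ and then $u_0\to\infty$ gives $Q_+^2-a^2Q_+\ge a^2y(m_+)$. As $Q_+\le0$, this means $Q_+\le\bar Q(y(m_+))$. In the same way $Q_-\ge\bar Q(y(m_-))$.

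Finally, take times at which $m\to m_\pm$ and $m'\to0$. Since $m<0$, Eq.~(\ref{eq:m}) gives $\mathcal H(m_+)\le H\le\mathcal H(m_-)$. As $\mathcal H$ is strictly increasing, $m_+=m_-$.
\end{proof}

\section{Reduction of the network to the infinite tree}

From now on $t$ is measured in units of $\tau$, so that $s=\ep^2t$. Put $v=(V-\theta)/2$, $\sigma=\tanh v$ and $\eta=\sqrt\ep$. The spike train $n_i$ has intensity $(1+\sigma_i)/\ep$, and we construct the trains by thinning independent Poisson measures. With $f_i(t)=\ep\int_0^te^{t'-t}dn_i(t')$, the potential $v_i$ is a deterministic function plus $\frac J4[((A-1)f)_i-c\bar f\,]$, where $\bar f=N^{-1}\sum_jf_j$. On $\T$ we take $\bar f=\E f_o$ instead.

Two input potentials produce outputs with $\E|f_i-\tilde f_i|(t)\le\int_0^t\E|v_i-\tilde v_i|$. Picard iteration therefore constructs the tree process. Next, run the finite network with its average $\bar f$ replaced by that of the tree. Its Picard iterates converge in $L^1$, uniformly in $i$ and $N$, and each depends on a ball of bounded radius. Hence its empirical average converges in $L^1$ to the tree's $\bar f$, and the law at a uniformly chosen neuron converges to the law at $o$. Gronwall's inequality for $N^{-1}\sum_i\E|v_i-\tilde v_i|$ transfers this to the network (\ref{eq:model}). All moments are bounded in $N$, because the intensities are. So the inner limits in Theorem~\ref{thm:main} exist and equal the corresponding quantities on $\T$.

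Write $v=\ep S+u$ with $\E u=0$. On the tree,
\begin{equation}\label{eq:tree}
\ep\dot S=-\ep S+h+g_0\E\sigma,\qquad du=(-u+gW\Pi\sigma)\,dt+g\eta W\,dB,\qquad u_0=0,
\end{equation}
where $\Pi F=F-\E F$ and $dB_i=\eta\,dn_i-\eta^{-1}(1+\sigma_i)dt$. The $B_i$ are martingales with no common jumps. Their jumps have size $\eta$, and $d\langle B_i\rangle=(1+\sigma_i)dt\le2\,dt$.

\section{Renormalization of the stochastic spiking network}

\subsection{Renormalization in concept}

We split $u$ into a linear process, an explicit correction and a remainder, following Da Prato and Debussche \cite{DD}. The saturation of $\tanh$ bounds the remainder through an energy estimate, as the cubic term does in the work of Mourrat and Weber on $\Phi^4_3$ \cite{MW}. Two properties of the tree then take over. Products of fields have little spectral weight near the edge, which removes the logarithmic divergence of three dimensions. And a field concentrated at the edge is nearly Gaussian, by a theorem of Backhausz and Szegedy \cite{BS}. This turns the energy estimate into a Gronwall inequality that forces the remainder to vanish.

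\subsection{Renormalization in practice}

\subsubsection{Fields on the tree}

A \emph{field} $F=(F_i)_{i\in\T}$ is a factor of i.i.d.: it is obtained from independent randomness at the vertices by a measurable rule that commutes with automorphisms. We write $\|F\|_p=(\E|F_o|^p)^{1/p}$ and $\langle F,F'\rangle=\E F_oF'_o$. A kernel is \emph{radial} if it depends on two vertices only through their distance. Radial kernels commute, and summable ones act on fields as self-adjoint operators that are bounded in every $L^p$. We use three known facts.

(F1) \cite{FN} We have $f(L)(o,j)=\int f(\lambda)\varphi_\lambda(j)\rho(d\lambda)$. Here $\rho$ is the Kesten--McKay law transported to $[0,4\sqrt q/\Lambda]$, with density asymptotic to $(2a/\pi)\sqrt\lambda$ at $0$. The function $\varphi_\lambda(j)$ is a polynomial in $\lambda$ with $|\varphi_\lambda|\le\varphi_0=\varphi$ on this interval, and $\varphi_L(j)$ is the average over the sphere of radius $|j|$. Consequently, with $p_t=e^{-tL}$,
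\begin{equation}\label{eq:heat}
0\le p_t(o,j)\le C(1+t)^{-3/2}\varphi(j),\qquad (W^2p_{2t})(o,j)\sim\alpha t^{-3/2}\varphi(j),\qquad \sum_j\varphi(j)^3<\infty .
\end{equation}
Also $|(ff')(o,j)|\le\varphi(j)\|f\|_{\ell^2}\|f'\|_{\ell^2}$ for the composition of two radial kernels.

(F2) \cite[Theorem 2]{BV} The spectral measure of a centered square-integrable field is absolutely continuous with respect to $\rho$. Hence, on such fields, $0\le L\le4\sqrt q/\Lambda<3.1$ and $|\E F_oF_j|\le\varphi(j)\|F\|_2^2$.

(F3) \cite[Corollary 5.1]{BS} If a weak limit $F$ of fields has mean zero and finite nonzero variance, and $AF=\lambda F$ almost surely for some real $\lambda$, then $F$ is Gaussian.

Define the dual norms $\|F\|_\pm^2=\langle\Pi F,(L+\ep^2)^{\pm1}\Pi F\rangle$. Note that $\|F\|_-\le\|F\|_2/\ep$.

\begin{lemma}\label{lem:gauss}
For each $\delta>0$ there is $C_\delta$ such that every centered field in $L^4$ satisfies
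\[
\|F\|_3\le2\|F\|_2+\delta\|F\|_4+C_\delta\langle F,LF\rangle^{1/2}.
\]
\end{lemma}

\begin{proof}
Otherwise there are centered $F^n$ with $\|F^n\|_4=1$, $\langle F^n,LF^n\rangle\to0$ and $\|F^n\|_3>2\|F^n\|_2+\delta$. A subsequence converges weakly, together with its moments of order at most $3$. The limit is centered and nonzero, and solves $LF=0$. By (F3) it is Gaussian, so $\|F\|_3=(8/\pi)^{1/6}\|F\|_2$. This is a contradiction.
\end{proof}

\begin{lemma}\label{lem:spread}
Let $F$ be a centered field. Suppose that $\E(\sum_ie_iF_i)^2\le\sum_{i,j}e_ie_j\gamma(i,j)$ for all finitely supported $(e_i)$, where $\gamma$ is radial and $|\gamma(o,j)|\le\gamma_0\varphi(j)^2$. Then $\|F\|_-^2\le C\gamma_0$.
\end{lemma}

\begin{proof}
For a polynomial $f$, (F1) gives $\|f(L)F\|_2^2\le\sum_jf^2(L)(o,j)\gamma(o,j)\le\gamma_0\sum_j\varphi(j)^3\int f^2d\rho$. So the spectral measure of $F$ is at most $C\gamma_0\rho$, and $\int\lambda^{-1}\rho(d\lambda)<\infty$.
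\end{proof}

\subsubsection{Multiple integrals of the spike trains}

Write $x=(i,t)$ and $x'=(j,t')$, and let $dx'$ be counting measure times Lebesgue measure. We call $t-t'$ the \emph{age} of $x'$. Let $I(f)$ be the integral of a deterministic kernel $f(x_1,\dots,x_n)$ against $dB^{\otimes n}$ over distinct points. It is $n!$ times the iterated It\^o integral of the symmetrized kernel. Conditioning on the past $\mathcal F_{t'}$ restricts all variables to times at most $t'$. We set $I(f)\diamond I(f')=I(f\otimes f')$.

The \emph{cells} at base time $t$ are the sets $\{j\}\times(t-n-1,t-n]$. A kernel is \emph{tame} if $|f|\le\bar f$, where $\bar f$ is square integrable, constant on products of cells, and independent of $\ep$ and $t$ when written in terms of ages. It is \emph{summable} if the same holds with an integrable $\bar f$.

\begin{lemma}\label{lem:integrals}
(i) $\|I(f)\|_2\le C\|f\|_{L^2}$, and $\|I(f)\|_p\le C_p\|\bar f\|_{L^2}$ for all $p<\infty$.

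(ii) If $f_1$ has order $1$, $f$ is symmetric of order $n$, and both are tame, then
\begin{equation}\label{eq:product}
I(f_1)I(f)=I(f_1)\diamond I(f)+n\int f_1(x')\big(1+\sigma(x')\big)I\big(f(x',\cdot)\big)dx'+n\eta\,I\big(f_1(x_1)f(x_1,\dots,x_n)\big).
\end{equation}

(iii) Suppose that $\sup_{t'\le t}\|\sigma_{t'}\|_2\to0$ and $t\to\infty$ as $\ep\to0$. If finitely many tame kernels converge pointwise as functions of age, the joint moments of their integrals converge to those of the corresponding Wiener--It\^o integrals.
\end{lemma}

\begin{proof}
(i) The first bound is the It\^o isometry. For predictable $F$ and $p\ge2$, Kunita's inequality \cite{Ap} and Minkowski's inequality give
\[
\Big\|\int F\,dB\Big\|_p^2\le C\int\|F\|_p^2\,dx'+C\Big(\eta^{p-2}\int\|F\|_p^p\,dx'\Big)^{2/p}\le C\sum_{\rm cells}\sup_{\rm cell}\|F\|_p^2 .
\]
Induct on $n$.

(ii) For kernels of bounded support all integrals are pathwise, and $dB$ is a signed measure with atoms of mass $\eta$. The diagonal part of the product carries the measure $\eta^2dn=(1+\sigma)dx'+\eta\,dB$. This gives (\ref{eq:product}), which extends by (i).

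(iii) By the martingale central limit theorem and (i), increments of $B$ converge to those of independent Brownian motions, with all moments. Approximate each limiting kernel in $L^2$ by a step function vanishing near the diagonals. Its integral is a polynomial in such increments, and (i) controls the error.
\end{proof}

\subsubsection{The linear process and its correction}

Fix $T$ and $\bar S$. Until the last subsection we work on an interval $[0,t_1]$ with $t_1\le T\ep^{-2}$, on which $|S|\le\bar S$. We let $R$ be \emph{any} continuous function on $(0,T+1]$ with $\sqrt sR(s)$ bounded. Constants may depend on these data and on the parameters in (\ref{eq:window}), but not on $t_1$ or on small $\ep$. The symbol $\f$ denotes any random variable bounded in every $L^p$.

Put $\vartheta(t)=\ep(1+t)^{-1/2}$ and $R_\ep(t)=\ep^2R(\ep^2(1+t))$. Then
\[
|R_\ep|+\ep^2\le C\vartheta,\qquad\int\vartheta\,dt\le C,\qquad\int\vartheta^2dt\le C\ep^2\log(1/\ep).
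\]
For $0\le t'\le t$ define
\begin{equation}\label{eq:chi}
K(x,x')=g\chi(t,t')P_{t-t'}(i,j),\qquad \chi(t,t')=e^{-\int_{t'}^tR_\ep}=1+O\big(\vartheta(t)(t-t')\big),
\end{equation}
and let $K=0$ otherwise. Powers and products of the following kernels are pointwise. Set
\[
\hat K(x,x')=\int K(x,x'')^2K(x'',x')dx'',\qquad \mathsf C(x,x')=\int K(x,x'')K(x',x'')dx'',\qquad K_3=K^3+3K\hat K .
\]
Let $\K,\mathcal J,\mathcal B$ be the space-time operators with kernels $K^2$, $K_3$ and $-2K\mathsf C^2$. Let $\K_0$ be the one with kernel $P_{t-t'}(i,j)^2$. Put $\Sigma(t)=\mathsf C(x,x)$ and $D(t)=\int K_3\,dx'$. Finally, define
\[
z=I(K),\qquad \zeta=\K z+I(K^2),\qquad \Phi=-\tfrac13z^{\diamond3}-\eta\,(Sz^{\diamond2}+z\diamond\zeta),\qquad Y=\int K(x,x')\Phi(x')\,dx' .
\]
We write $Y=Y_3+\eta Y_2$ for the parts of order $3$ and $2$.

\begin{lemma}\label{lem:kernels}
The kernels of $z,\zeta,Y_3,Y_2$ are tame, and those of $\K,\mathcal J,\mathcal B$ are summable. Writing $F^\ell_t=\E[F_t|\mathcal F_{t-\ell}]$ for $\ell\ge1$, we have
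\begin{equation}\label{eq:old}
\|z^\ell\|_p+\|\zeta^\ell\|_p\le C\ell^{-1/4},\qquad\|(z^{\diamond2})^\ell\|_p\le C\ell^{-1/2}.
\end{equation}
The part of $z$ with ages in any interval within $[0,\ell]$ has $\|\cdot\|_-\le C(1+\ell)^{1/4}$. The fields $I(K^2)$, $I(K_3)$ and $z\diamond I(f)$, for any tame equivariant $f$ of order at least $1$, have $\|\cdot\|_-\le C$.

There are constants $D_0,D_1$ depending only on $k$ such that $|\Sigma-\Sigma_0|+|D-D_0|\le C(1+t)^{-1/2}$ and, for $t=s/\ep^2$ with $s>0$ fixed,
\begin{equation}\label{eq:SigmaD}
(\Sigma-\Sigma_0)/\ep\to2\Sigma_0^2+Q(s),\qquad (D-D_0)/\ep\to D_1+3\kappa Q(s),
\end{equation}
where $Q$ is given by (\ref{eq:Q}).
\end{lemma}

\begin{proof}
Entrywise, $|W|\le Cp_1$ and $p_{t+u}\ge e^{-Cu}p_t$. So $|K|\le\bar K=Cp_{n+2}$ when its arguments are $n$ cells apart in time. Replacing $K$ by $\bar K$ gives majorants for all the kernels. By (\ref{eq:heat}), the part of $\bar K$ with ages above $\ell$ has $L^2$ norm $O(\ell^{-1/4})$. Minkowski's inequality gives the same for the kernel of $\zeta$. This proves (\ref{eq:old}) and the summability of $K^2$ and $K_3$.

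Consider two base points $n$ cells apart in time. The inner product of their majorants is $O((1+n)^{-1/2}\varphi)$ for $z$, by (\ref{eq:heat}). This makes $\mathcal B$ summable. For $\zeta$ it is $O((1+n)^{-1/4}\varphi)$, by (F1) and the Cauchy--Schwarz inequality. For each term of $\Phi$ it is therefore $O((1+n)^{-3/4}\varphi^2)$. So the squared norms of the majorants of $Y_3$ and $Y_2$ are at most
\[
C\sum_{n,n'}(1+|n-n'|)^{-3/4}\sum_jp_{n+n'+4}(o,j)\varphi(j)^2\le C\sum_{n,n'}(1+|n-n'|)^{-3/4}(1+n+n')^{-3/2}<\infty .
\]

For a radial kernel of order $1$, the It\^o isometry gives $\|I(f)\|_-^2\le2\int\langle f_{t'},(L+\ep^2)^{-1}f_{t'}\rangle_{\ell^2}\,dt'$. For $f=K$ the integrand is $O((1+t-t')^{-1/2})$. In general it is at most $C\|f_{t'}\|_{\ell^1}^2$, which handles $K^2$ and $K_3$. For $z\diamond I(f)$ with $f$ symmetric, apply Lemma~\ref{lem:spread} with $\gamma(i,j)=C\langle K_i,K_j\rangle\langle f_i,f_j\rangle$, where subscripts denote the base vertex. Each factor is $O(\varphi)$, by (F2) applied to Wiener--It\^o integrals.

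For $x'$ of age $\ell$,
\[
\mathsf C(x,x')=g^2\int_0^{t'}\chi(t,u)\chi(t',u)\,(W^2p_{2(t-u)-\ell})(i,j)\,du .
\]
Let $\mathsf C_0$ be the same expression with $g=\chi=1$ and lower limit $-\infty$. By (\ref{eq:heat}) and (\ref{eq:chi}), the missing range $u<0$ contributes $O((1+t)^{-1/2}\varphi)$, and the factors $\chi$ contribute $O(\ep\varphi)$. For fixed $\ell$ and $j$, rescaling $u$ by $\ep^2$ and dominated convergence give $(\mathsf C-g^2\mathsf C_0)/\ep\to Q(s)\varphi$. The two contributions are the two terms of (\ref{eq:Q}). This proves the claims for $\Sigma$.

Finally, $D=\int K^3dx'+3\int K^2\mathsf C\,dx'$, and both integrands are $O((1+\ell)^{-3}\varphi^3)$. Dropping $\chi$ from the explicit factors $K$ and extending the range of $\ell$ therefore costs $O(\vartheta+(1+t)^{-2})$. The claims for $D$ now follow from those for $\mathsf C$ and the definition of $\kappa$.
\end{proof}

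\subsubsection{The effective nonlinearity}

Define the remainder $\omega$ by
\[
u=\eta z+\eta^3Y+\ep\omega .
\]
It is a centered adapted field with $\omega_0=0$, and we set $\omega_t=0$ for $t<0$. Let $U(w)=w-\tanh w$ and $\mathsf w(t)=\|\omega_t\|_3+\|\omega_t\|_4^{5/2}$.

We call $\mathcal R$ an \emph{error term} if $\|\mathcal R_t\|_{3/2}\le C\eta+(\pi*\mathsf w)(t)$ for a measure $\pi$ on $[0,\infty)$ of mass at most $C$. By H\"older's inequality, $\eta\f$ and $\f|\omega|^\gamma$ with $1\le\gamma\le5/2$ are error terms. So are their integrals against summable kernels, with further factors $\f$, and so is $\omega\K|\omega|$.

We call $G$ a \emph{local term} if it is bounded in every $L^p$ and has the following property. If $\sup_t\|\omega_t\|_2$ is bounded and $S$ converges uniformly to a continuous function of $s$, then for each $s>0$ we have $\ep\|G\|_-\to0$, and $\E G$ converges to an affine function of $S(s)$ whose coefficients depend only on $k$.

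\begin{lemma}\label{lem:expand}
There are a local term $G$, an error term $\mathcal R$ and a centered field $\Theta$ with $\|\Theta\|_-\le C$ such that
\begin{equation}\label{eq:expand}
\sigma=\mathsf D+(1-\ep\Sigma)u+\eta^3\Phi+\eta^5(\Xi+\Theta)+\eta^6G-U(\ep\omega)-\eta^4z^{\diamond2}\omega-\eta^5\Omega+\eta^6\mathcal R,
\end{equation}
where
\begin{align*}
\mathsf D&=\ep S-\ep^2\big(\tfrac13D+\Sigma S\big)-\ep^3\big(\tfrac13S^3+S\,\K S+\tfrac13\mathcal JS\big),\\
\Xi&=(2\Sigma^2-S^2-\K S)z-S\,\K z-\tfrac13\mathcal Jz-\mathcal Bz,\\
\Omega&=(\zeta+2Sz)\omega+z\omega^2+z\K_0\omega .
\end{align*}
\end{lemma}

\begin{proof}
Write $v=X+w$, with $X=\eta z+\eta^2S+\eta^3Y$ and $w=\ep\omega$. The addition formula gives $\sigma=\tanh X+\tanh w-\tanh X\tanh w\tanh(X+w)$. Considering $|X|\ge|w|$ and $|X|<|w|$ separately, we obtain
\begin{equation}\label{eq:add}
\sigma=\tanh X+w-U(w)-X^2w-Xw^2+O\big(X^4|w|+|X||w|^{5/2}\big).
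\end{equation}
The last term is $\eta^6$ times an error term. Taylor's formula gives
\begin{equation}\label{eq:taylor}
\tanh X=X-\tfrac13\eta^3z^3-\eta^4Sz^2+\eta^5\big(\tfrac2{15}z^5-S^2z-z^2Y\big)+\eta^6\big(\tfrac23Sz^4-\tfrac13S^3-2SzY_3\big)+\eta^7\f .
\end{equation}
From $|\sigma-\tanh X|\le|w|$ and $|\sigma-\tanh X-w|\le C(X^2|w|+w^2)$ we also have two cruder expansions,
\begin{equation}\label{eq:crude}
\sigma=\eta z+\eta^2\f(1+|\omega|),\qquad
\sigma=\eta z+\eta^2(S+\omega)+\eta^3\big(Y_3-\tfrac13z^3\big)+\eta^4\f(1+\omega^2).
\end{equation}

Apply (\ref{eq:product}) to $z\cdot z$, $z\cdot z^{\diamond2}$, $z\cdot I(K^2)$ and $z\cdot\K z$. This yields the exact identities
\begin{align*}
z^2&=z^{\diamond2}+\Sigma+\eta\zeta+\K(\sigma-\eta z),\\
z^3&=z^{\diamond3}+3\Sigma z+3\eta\,z\diamond\zeta+3z\K(\sigma-\eta z)+\eta D+\eta\mathcal J\sigma+\eta^2I(K_3).
\end{align*}
Inserting (\ref{eq:crude}), we find, up to $\eta^6$ times error terms,
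\begin{align*}
\tfrac13\eta^3z^3&=\tfrac13\eta^3z^{\diamond3}+\eta^3\Sigma z+\eta^4\big(z\diamond\zeta+\tfrac13D\big)
+\eta^5\big(z\K S+z\K\omega+\tfrac13\mathcal Jz+\tfrac13I(K_3)\big)\\
&\qquad+\eta^6\big(\tfrac13\mathcal JS+z\K(Y_3-\tfrac13z^3)\big),\\
\eta^4Sz^2&=\eta^4S(z^{\diamond2}+\Sigma)+\eta^5S\zeta+\eta^6S\,\K S,\\
X^2w+Xw^2&=\eta^4(z^{\diamond2}+\Sigma)\omega+\eta^5\big((\zeta+2Sz)\omega+z\omega^2\big).
\end{align*}
We may replace $z\K\omega$ by $z\K_0\omega$. Indeed, by (\ref{eq:chi}) the kernel of $\eta^{-1}(\K-\K_0)$ has mass $O(\eta/(1+\ell))$ at age $\ell$, and hence bounded total mass.

For $z^5$ and $z^2Y_3$, multiply by one factor $z$ at a time using (\ref{eq:product}), and insert the first expansion in (\ref{eq:crude}). The terms free of $\sigma$ and $\eta$ are those of the Gaussian product formula. Thus
\begin{align*}
z^5&=z^{\diamond5}+10\Sigma z^{\diamond3}+15\Sigma^2z+\eta G'+\eta\mathcal R',\\
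z^2Y_3&=z\diamond\big(z\diamond Y_3+I(f)\big)+\Sigma Y_3+\mathcal Bz+\eta G''+\eta\mathcal R'',
\end{align*}
where $f$ is a tame kernel of order $2$, obtained by one contraction, and $\mathcal R',\mathcal R''$ are error terms. Each of $G',G''$ is a finite sum of powers of $z$ multiplied by $I(f')$ or by $\int K(x,x')z(x')I(f'(x',\cdot))dx'$, with $f'$ tame. The last integrand has $L^p$ norm at most $C\bar K(x,x')\|\bar f'(x',\cdot)\|_{L^2}$, which is integrable.

Substituting into (\ref{eq:add}) and (\ref{eq:taylor}) gives (\ref{eq:expand}). The field $\Theta$ collects $I(K_3)$, $SI(K^2)$ and the $\diamond$-products of the last display, so Lemma~\ref{lem:kernels} bounds it. What is left is
\[
G=\tfrac23Sz^4-2SzY_3-(z^2-\Sigma)Y_2-z\K\big(Y_3-\tfrac13z^3\big)+\tfrac2{15}G'-G'' .
\]
Under the hypotheses in the definition of a local term, $\sigma\to0$ in $L^2$ by (\ref{eq:crude}). All kernels converge pointwise, with $g\chi\to1$ and $S\to S(s)$. By Lemma~\ref{lem:integrals}(iii) and dominated convergence, the mean and covariances of $G$ converge to those of a field built from Brownian motions, which is affine in $S(s)$. So the spectral measure of $\Pi G$ converges weakly to a measure that has no atom at $0$, by (F2). Integrating $\ep^2/(\lambda+\ep^2)$ shows that $\ep\|G\|_-\to0$.
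\end{proof}

We have $dz=-(L+R_\ep)z\,dt+gW\,dB$ and $\partial_tY=-(L+R_\ep)Y+gW\Phi$. Subtracting from (\ref{eq:tree}) removes the martingale and leaves
\begin{equation}\label{eq:omega}
\partial_t\omega=-L\omega+\beta W\omega-gW\Pi\big[\ep^{-1}U(\ep\omega)+\ep z^{\diamond2}\omega+\eta^3\Omega-\ep^2\mathcal R\big]+F,
\end{equation}
where $\beta=g(1-\ep\Sigma)-1=O(\vartheta)$ and
\[
F=\eta^3W\big[\ep^{-2}(\beta+R_\ep)z+g\Xi\big]+\ep^2gW\Pi G+\big[\eta^{-1}R_\ep Lz+\eta(\beta W+R_\ep)Y+\eta^3gW\Theta\big].
\]
The last bracket has $\|\cdot\|_-^2\le C(\vartheta^2/\ep+\ep^3)$. Hence, with $ds=\ep^2dt$,
\begin{equation}\label{eq:source}
\int\|F\|_-^2dt\le C\int\Big(\ep\big\|\ep^{-2}(\beta+R_\ep)z+g\Xi\big\|_-^2+\ep^2\|G\|_-^2\Big)ds+o(1).
\end{equation}
By Lemma~\ref{lem:kernels}, $\ep\|z\|_-^2\le C(\ep^2+s)^{1/2}$. Since $\ep^{-2}\vartheta=(\ep^2+s)^{-1/2}$, the integrand in (\ref{eq:source}) is at most $Cs^{-1/2}$. In particular $\int\|F\|_-^2dt\le C$.

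\subsubsection{The energy estimate}

With time integrals over $[0,t_1]$, define
\[
M_2=\sup_{t\le t_1}\|\omega_t\|_2,\qquad M_3^2=\ep^2\!\int\|\omega\|_3^2,\qquad M_4^4=\ep^2\!\int\|\omega\|_4^4,\qquad
\N^2=\int\|\omega\|_+^2+\sup_{\ell\ge1}\frac1\ell\int\|\omega_t-\omega_{t-\ell}\|_2^2 .
\]
These are finite for fixed $\ep$. A \emph{filter} $\psi$ of $\omega$ is its causal space-time convolution with a radial measure of bounded mass. The four norms of $\psi$ are at most $C$ times those of $\omega$. Interpolating between $L^2$ and $L^3$ gives
\begin{equation}\label{eq:increment}
\Big(\int\|\psi_t-\psi_{t-\ell}\|_{24/11}^2\,dt\Big)^{1/2}\le C\ell^{3/8}\ep^{-1/4}\N^{3/4}M_3^{1/4}.
\end{equation}

\begin{lemma}\label{lem:multi}
For every filter $\psi$ and every $\delta>0$,
\[
\Big|\int\big\langle\ep z^{\diamond2}\omega+\eta^3\Omega-\ep^2\mathcal R,\ \psi\big\rangle dt\Big|\le\delta(\N^2+M_4^4)+C_\delta(M_3^2+\ep).
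\]
\end{lemma}

\begin{proof}
We bound each part by monomials of total degree $2$ in $(M_3,\N,M_4^2,\eta)$ that contain a positive power of $M_3$. Young's inequality then gives the claim.

\emph{The error term.} H\"older's inequality gives $\ep^2\int\|\psi\|_3^{8/3}\le CM_3^{4/3}M_4^{4/3}$. So $\mathcal R$ contributes at most $C(\eta M_3+M_3^2+M_3^{1/2}M_4^3)$.

For the other parts, let $\ell_*$ be the power of $2$ in $[\ep^{-2},2\ep^{-2})$. Decompose a centered multiplier $\xi$ as
\[
\xi=\xi^{\ell_*}+\sum_{\ell=1,2,4,\dots,\ell_*}d_\ell,\qquad d_\ell=\xi^{\ell/2}-\xi^\ell,
\]
with the convention $\xi^{1/2}=\xi$. Then $\E[d_\ell|\mathcal F_{t-\ell}]=0$. Every positive power of $\ep^2\ell$ has a bounded sum over these $\ell$.

\emph{The term $\Omega$.} We must bound $\eta^3\int\E[\xi\mathsf P]$, where $\xi$ is $z$ or $\zeta+2Sz$, and $\mathsf P$ is a product of two or three filters. By (\ref{eq:old}), $\xi^{\ell_*}$ contributes at most $CM_3(M_3+M_4^2)$. Next, $\E[d_\ell\mathsf P_t]=\E[d_\ell(\mathsf P_t-\mathsf P_{t-\ell})]$. Expand the difference, and put the increment in $L^{24/11}$ and $d_\ell$ in $L^{24}$. Put a single remaining factor in $L^3$, or two remaining factors in $L^4$. By (\ref{eq:old}) and (\ref{eq:increment}), the contribution is at most
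\begin{equation}\label{eq:tri}
C(\ep^2\ell)^{1/8}\N^{3/4}M_3^{1/4}(M_3+M_4^2).
\end{equation}

\emph{The term $\xi=z^{\diamond2}$.} Here $\xi^{\ell_*}$ contributes at most $CM_3^2$. For the other pieces,
\[
\E[d_\ell\omega_t\psi_t]=\E[d_\ell(\omega_t-\omega_{t-\ell})(\psi_t-\psi_{t-\ell})]+\langle d_\ell\omega_{t-\ell},\psi_t\rangle+\langle d_\ell\psi_{t-\ell},\omega_t\rangle .
\]
By (\ref{eq:old}) and (\ref{eq:increment}), the first term contributes at most $C(\ep^2\ell)^{1/4}\N^{3/2}M_3^{1/2}$. The other two have the same form, so we treat the second. With integration over the ages that define $d_\ell$,
\[
(d_\ell\,\omega_{t-\ell})_i=2\int K(x,x')\,\mathsf a_i(t')\,dB(x'),\qquad \mathsf a(t')=\omega_{t-\ell}\,\E[z_t|\mathcal F_{t'-}] .
\]
The field $\mathsf a(t')$ is predictable. It has $\|\mathsf a\|_2\le C\ell^{-1/4}\|\omega_{t-\ell}\|_3$, and its mean is $\bar{\mathsf a}=\langle\omega_{t-\ell},z_t^\ell\rangle$.

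For the centered part $\Pi\mathsf a$, the It\^o isometry verifies the hypothesis of Lemma~\ref{lem:spread} with
\[
\gamma(i,i')=2\int g^2\chi(t,t')^2\,(W^2p_{2(t-t')})(i,i')\,{\rm Cov}\big(\mathsf a_i(t'),\mathsf a_{i'}(t')\big)\,dt' .
\]
By (\ref{eq:heat}) and (F2) we may take $\gamma_0=C\ell^{-1}\|\omega_{t-\ell}\|_3^2$. Pairing with $\|\psi_t\|_+$ gives a contribution of at most $C\ell^{-1/2}M_3\N$, which is summable in $\ell$.

The mean part is $2\bar{\mathsf a}(z^{\ell/2}-z^\ell)$. Lemma~\ref{lem:kernels} bounds $|\bar{\mathsf a}|$ both by $C\ell^{-1/4}\|\omega_{t-\ell}\|_2$ and by $C\eta^{-1}\|\omega_{t-\ell}\|_+$, and hence by their geometric mean. It also gives $|\langle z^{\ell/2}-z^\ell,\psi\rangle|\le C\ell^{1/4}\|\psi\|_+$. So this part contributes at most $C(\ep^2\ell)^{1/8}M_3^{1/2}\N^{3/2}$.
\end{proof}

\begin{lemma}\label{lem:energy}
The quantity $M_2^2+\N^2+M_4^4$ is bounded. It tends to $0$ if $\int\|F\|_-^2dt\to0$.
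\end{lemma}

\begin{proof}
Put $\tilde U=U(\ep\omega)/\ep$. Pointwise $\tilde U^2\le\omega\tilde U$, and $\|L\omega\|_2^2\le3.1\langle\omega,L\omega\rangle$ by (F2). Since $W=1-L$ and $3.1g<4$, the Cauchy--Schwarz inequality gives
\[
\langle\omega,L\omega\rangle+g\langle W\omega,\tilde U\rangle\ge C^{-1}\big(\langle\omega,L\omega\rangle+\langle\omega,\tilde U\rangle\big).
\]
As $|\sigma|\le1$, Eq.~(\ref{eq:tree}) gives $|\ep\omega|\le C_0+\eta\f$ with $C_0$ deterministic. We have $wU(w)\ge w^4/C$ for $|w|\le C_0+1$, and the event $|\ep\omega|>C_0+1$ has probability $O(\ep^p)$ for every $p$. Hence $\langle\omega,\tilde U\rangle\ge\ep^2\|\omega\|_4^4/C-C\ep^8$.

Write $\mathcal U=\N^2+M_4^4$, $\mathcal D=\int\langle\omega,L\omega\rangle+M_4^4$ and $\mathcal A=\int\vartheta(t)M_2(t)^2dt+M_3^2+\int\|F\|_-^2+\ep$. Test (\ref{eq:omega}) against $\omega$ and apply Lemma~\ref{lem:multi} to the filter $W\omega$. This gives
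\[
M_2^2+\mathcal D\le\delta\,\mathcal U+C_\delta\mathcal A .
\]
Next, for $\ell\ge1$, test against $\psi_t=\omega_t-\ell^{-1}\int_0^te^{-(t-t')/\ell}\omega_{t'}dt'$. Since $\partial_t\psi=\partial_t\omega-\psi/\ell$ and $|\tilde U|\le\ep^2|\omega|^3$,
\[
\frac1\ell\int\|\psi\|_2^2\le\int\langle\partial_t\omega,\psi\rangle\le C\mathcal D+\delta\,\mathcal U+C_\delta\mathcal A .
\]
The identity $\omega_t-\omega_{t-\ell}=\psi_t-\psi_{t-\ell}+\ell^{-1}\int_{t-\ell}^t\psi$ gives a bound of the same form for $\mathcal U$. Choose $\delta$ small and remove the $\vartheta$ term by Gronwall's inequality. For every endpoint $t_1$,
\begin{equation}\label{eq:energy}
M_2^2+\mathcal U\le C\Big(M_3^2+\int\|F\|_-^2+\ep\Big).
\end{equation}
Since $M_3^2\le\sqrt T M_4^2$, the left side is bounded. Lemma~\ref{lem:gauss} then gives
\[
M_3^2\le C\ep^2\int M_2(t)^2dt+C\delta^2+C_\delta\ep^2 .
\]
Insert this into (\ref{eq:energy}) and use Gronwall's inequality again. If $\int\|F\|_-^2\to0$, we obtain $\limsup(M_2^2+\mathcal U)\le C\delta^2$, with $C$ independent of $\delta$.
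\end{proof}

\subsubsection{Identification of the limit}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set $c_3=D_0/3$. By (\ref{eq:tree}) and (\ref{eq:expand}),
\begin{equation}\label{eq:mean}
\frac{dS}{ds}=\ep^{-3}(h-\ep S+g_0\mathsf D)+g_0\E G+g_0\mathsf e,\qquad
\mathsf e=\E\big[\mathcal R-\ep^{-3}U(\ep\omega)-\ep^{-1}z^{\diamond2}\omega-\eta^{-1}\Omega\big].
\end{equation}
By Lemma~\ref{lem:kernels}, the terms other than $\mathsf e$ are $O(s^{-1/2})$.

We estimate $\mathsf e$ in $L^{4/3}(ds)$. Its first two terms are at most $C(\eta+M_3+M_4^{5/2}+M_4^3)$ in this norm. The terms linear in $\omega$ are at most $C\N$, because $\|z^{\diamond2}\|_-\le C$ and $\|z\|_-+\|\zeta\|_-\le C/\eta$. For $\eta^{-1}\E[z\omega^2]$, repeat the derivation of (\ref{eq:tri}), with the increment in $L^2(ds)$ and the other factor in $L^4(ds)$. This gives $C(M_3+\N^{3/4}M_3^{1/4})M_4$. By Lemma~\ref{lem:energy}, $\mathsf e$ is therefore bounded in $L^{4/3}(ds)$, and it tends to zero whenever $\int\|F\|_-^2\to0$.

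Let $m$ solve Eqs.~(\ref{eq:m})--(\ref{eq:Q}), and take $\bar S=1+\sup_{[0,T]}|m-\kappa|$. Let $s_\ep$ be the first time at which $|S|=\bar S$, or $T$ if there is none. The estimates above, used with $R=0$, show that $S(\cdot\wedge s_\ep)$ is uniformly H\"older continuous. Along a subsequence, $s_\ep\to s_*>0$ and $S(\cdot\wedge s_\ep)$ converges uniformly to a function $\tilde m-\kappa$.

Now use the estimates a second time, with $R$ the solution of $R=r+b\tilde m+\tilde m^2+Q$ given by Lemma~\ref{lem:volterra}. We claim that the integrand in (\ref{eq:source}) tends to $0$ for each $s\in(0,s_*)$. This holds for the local term by definition.

For the rest, fix an age $\ell$ and a vertex $j$. The polynomial $\varphi_\lambda(j)-\varphi(j)$ vanishes at $\lambda=0$, and the equation for $z$ gives $\|z_t-z_{t-\ell}\|_-\le C_\ell$. Therefore $\eta\|\varphi_L(j)z_{t-\ell}-\varphi(j)z_t\|_-\to0$. This quantity is also bounded uniformly in $\ell$ and $j$. By dominated convergence, each of $\K,\mathcal J,\mathcal B$ acts on $z$, up to $o(1/\eta)$ in $\|\cdot\|_-$, as multiplication by the integral of its limiting kernel against $\varphi$. For $\K$ this number is $\kappa$. For $\frac13\mathcal J+\mathcal B$ call it $c_5$; it depends only on $k$.

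Using (\ref{eq:SigmaD}) and $\K S\to\Sigma_0S$, the coefficient of $z$ in (\ref{eq:source}) thus tends to
\[
R-r-Q-S^2-(\Sigma_0+\kappa)S+c_1-\Sigma_0^2-c_5 ,\qquad S=\tilde m-\kappa .
\]
Since $S^2+(\Sigma_0+\kappa)S=\tilde m^2+b\tilde m-\kappa\Sigma_0$, this vanishes if we choose $c_1=\Sigma_0^2+c_5-\kappa\Sigma_0$. The claim follows. Hence $\int\|F\|_-^2\to0$, and so $M_2,\N,M_4$ and $\mathsf e$ tend to $0$.

Pass to the limit in the integrated form of (\ref{eq:mean}), using (\ref{eq:SigmaD}). There are constants $c_6,c_7$, depending only on $k$, such that
\[
S'=c_4+c_6+H-\kappa\mu-\kappa Q+(c_2+c_7-\mu-Q)S-\Sigma_0S^2-\tfrac13S^3 .
\]
Choose $c_2=-c_7-2b\kappa-\kappa^2$ and $c_4=-c_6-b\kappa^2-\kappa^3/3$. This is then Eq.~(\ref{eq:m}) for $\tilde m=S+\kappa$. By uniqueness, $\tilde m=m$ on $[0,s_*]$. So the limit stays strictly below $\bar S$ in absolute value, and $s_\ep=T$ for small $\ep$. Every subsequence has the same limit. Since $\tau(\nu-\frac12)=\E\sigma/\ep=S+O(\eta)$ by (\ref{eq:crude}), we obtain (\ref{eq:limit}).

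The inner limit in (\ref{eq:cov}) is $\ep^{-2}\langle u_t,u_{t'}\rangle$, with $t=s/\ep^2$ and $t'=s'/\ep^2$. Let $s\ne s'$. By the It\^o isometry and (\ref{eq:heat}), $\ep^{-1}\langle z_t,z_{t'}\rangle$ converges to the right side of (\ref{eq:cov}). The terms $\langle z_t,Y_{t'}\rangle$ tend to $0$, because the kernels are tame and $|t-t'|\to\infty$. The terms $\eta^{-1}\langle z_t,\omega_{t'}\rangle$ are at most $C\ep^{-1}\|\omega_{t'}\|_+$, which tends to $0$ in $L^2(ds')$. All other terms are $O(\eta+M_2^2)$. This proves (\ref{eq:cov}).
\end{proof}

\end{document}
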